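# A Short Proof That Two Selection Criteria for Gibbs–Markov Random Fields Are Approximately Bayes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Seymour and Ji (1996) showed that a penalized likelihood, and a Monte Carlo version of it, approximate the Bayes rule for choosing among finitely many Markov random field models. We give a short proof in their setting: an identifiable finite-range pair potential on $\mathbb Z^2$ with finitely many states, Simon's uniqueness condition, and positive continuous prior densities. The true model is the smallest candidate containing the parameter. Almost surely, the Bayes rule and both criteria choose it for all large samples, provided the Monte Carlo runs are long enough. The proof uses one coupling, one telescoping sum and one concavity inequality. The original assumption on the limiting covariance matrix is not needed.

KEY WORDS AND PHRASES: BIC, Gibbs random fields, coupling, reverse martingale, Markov chain Monte Carlo.

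AMS CLASSIFICATION: primary – 62F15; secondary – 62M40, 60G42.

## 1 Introduction

Schwarz (1978) obtained his information criterion (BIC) by approximating posterior model probabilities in exponential families; see also Haughton (1988). With texture synthesis in view, Seymour and Ji (1996) carried this over to a single realization of a Markov random field. They also treated the Monte Carlo likelihood of Geyer and Thompson (1992). We know of no other proof of their theorems. Ji and Seymour (1996) and Csiszár and Talata (2006) proved consistency for different criteria, based on pseudo-likelihood. The general Laplace approximation of Miller (2021) requires convergent Hessians and a third-order remainder bound, which would first have to be verified for the field.

Our proof rests on one observation. When the observation window is enlarged by a site, the score of the conditional likelihood changes by a bounded reverse martingale difference. This bounds the information from above and below, and bounds the score almost surely. A single inequality for the log-likelihood then handles all candidate models.

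The individual tools are known. The coupling argument goes back to Dobrushin (1970) and Dobrushin and Shlosman (1985), and its single-site estimate to Simon (1979); Blanca et al. (2021) give a modern treatment of such bounds. Külske (2003) and Chazottes, Collet, Külske and Redig (2007) combined estimates of this kind with martingales to prove concentration inequalities. We also use the coding sets of Besag (1974), and the iterated logarithm approach to overfitting of Hannan and Quinn (1979); see also Guyon and Yao (1999). The Gaussian bounds on the posterior integral are those of Schwarz and of Seymour and Ji.

Section 2 states the problem and the theorems. Section 3 states three lemmas, Section 4 compares the argument with the original one, and Section 5 contains the proofs.

## 2 Set-up and Main Results

### 2.1 The Random Fields and the Selection Problem

Let $S$ be a finite set, and fix $U_1:S\to\mathbb R$ and a symmetric $U_2:S^2\to\mathbb R$. The external field $h$ and the couplings $\beta_j=\beta_{-j}$, $j\in\mathbb Z^2$, are linear functions of a parameter $\varphi\in\mathbb R^K$, for instance its coordinates. We require $\beta_j=0$ unless $0<|j|\le R$. For finite $V\subset\mathbb Z^2$ and $x\in S^{\mathbb Z^2}$, define $T_V(x)\in\mathbb R^K$ by

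$$
\varphi\cdot T_V(x)=h\sum_{i\in V}U_1(x_i)+\sum_{\{i,j\}\cap V\ne\emptyset}\beta_{j-i}U_2(x_i,x_j).
$$

Let $\gamma_V^\varphi(\cdot\mid x)$ be the law on configurations $z$ equal to $x$ off $V$, with weights proportional to $e^{\varphi\cdot T_V(z)}$. Write $\gamma_V^\varphi f(x)$ for the mean of $f$ under it. We often omit $\varphi$. A Gibbs measure $P_\varphi$ is one whose conditional law, given the sites off any finite $V$, is $\gamma^\varphi_V$.

Let $d(x,y)$ count the sites where $x$ and $y$ differ. "Lipschitz" always refers to $d$ and the Euclidean norm $\|\cdot\|$. Two facts follow directly from the definitions.

**(F1)** $T_V$ depends only on sites within distance $R$ of $V$. It is $A$-Lipschitz, with $A$ independent of $V$.

**(F2)** If $V\subset W$, then $T_W-T_V$ does not depend on $x_V$. Hence $\gamma_V$ is also the conditional law, given the sites off $V$, under each $\gamma_W(\cdot\mid x)$.

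A field $X$ with law $P_\theta$ is observed on the $n\times n$ square $\Lambda_n=(-n/2,n/2]^2\cap\mathbb Z^2$. Let $x(n)$ be the data and $\tilde x$ their periodic extension. The log-likelihood is

$$
\ell_n(\varphi)=\log\gamma^\varphi_{\Lambda_n}(\tilde x\mid\tilde x)=\varphi\cdot T_{\Lambda_n}(\tilde x)-\log Z_n(\varphi),
\tag{2.1}
$$

where $Z_n(\varphi)=\sum_z e^{\varphi\cdot T_{\Lambda_n}(z)}$, the sum being over $z$ equal to $\tilde x$ off $\Lambda_n$.

The candidate models $\Theta_0,\dots,\Theta_M$ partition $\mathbb R^K$, and each closure $\bar\Theta_m$ is a linear subspace of dimension $k_m$. The prior is $\sum_m\alpha_m\pi_m$, with $\alpha_m>0$ and $\sum_m\alpha_m=1$. Each $\pi_m$ is a probability measure carried by $\Theta_m$, with a positive continuous density on $\bar\Theta_m$. It is a point mass if $k_m=0$. Under 0–1 loss, the Bayes rule maximizes the posterior probability of $\Theta_m$, or equivalently

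$$
J_m=\log\Big(\alpha_m\int e^{\ell_n}\,d\pi_m\Big).
$$

The *true model* $\varpi$ satisfies $\theta\in\Theta_\varpi$ and is the smallest candidate containing $\theta$:

$$
\theta\in\bar\Theta_m,\quad m\neq\varpi\quad\Longrightarrow\quad k_m>k_\varpi .
\tag{2.2}
$$

Seymour and Ji adopt this convention at the start of their proof of Theorem 1, where every such $\bar\Theta_m$ properly contains $\bar\Theta_\varpi$.

### 2.2 Main Results

Procedure $(*1)$ maximizes

$$
Q_m^{(1)}=\sup_{\bar\Theta_m}\ell_n-\frac{k_m}{2}\log|\Lambda_n|=\sup_{\bar\Theta_m}\ell_n-k_m\log n .
$$

We use the first two of the three assumptions of Seymour and Ji. Here $o$ is the origin.

**(A1)** *Identifiability.* $\gamma^\varphi_{\{o\}}\ne\gamma^\theta_{\{o\}}$ whenever $\varphi\ne\theta$.

**(A2)** *Simon's condition.* At $\theta$, $\ \bar U\sum_j|\beta_j|<2$, where $\bar U=\max U_2-\min U_2$.

**Theorem 1** *Under (A1) and (A2), there is $\varepsilon>0$ such that the following hold $P_\theta$-a.s. as $n\to\infty$.*

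*(a) If $\theta\in\bar\Theta_m$, then $J_m=Q^{(1)}_m+O(1)$ and $Q_m^{(1)}=\ell_n(\theta)-k_m\log n+O(\log\log n)$.*

*(b) If $\theta\notin\bar\Theta_m$, then $J_m$ and $Q_m^{(1)}$ are at most $\ell_n(\theta)-\varepsilon n^2$ for all large $n$.*

*(c) With $\varpi$ as in (2.2), both $J_m$ and $Q^{(1)}_m$ have $\varpi$ as their unique maximizer for all large $n$. Thus $(*1)$ eventually coincides with the Bayes rule.*

For the second procedure, choose $\psi\in\mathbb R^K$, the same for all candidates. Run an irreducible Markov chain $X^{(1)},X^{(2)},\dots$ with stationary law $\gamma^\psi_{\Lambda_n}(\cdot\mid\tilde x)$. The value $\psi$, the initial law and the transition matrix may be any functions of $n$ and $x(n)$. Put

$$
\ell_{n,L}(\varphi)=\varphi\cdot T_{\Lambda_n}(\tilde x)-\log\Big(\frac1L\sum_{l=1}^L e^{(\varphi-\psi)\cdot T_{\Lambda_n}(X^{(l)})}\Big).
\tag{2.3}
$$

Procedure $(*2)$ maximizes $Q^{(2)}_m=\sup_{\bar\Theta_m}\ell_{n,L}-k_m\log n$.

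**Theorem 2** *Under (A1), (A2) and (2.2), there is a nonrandom sequence $L_n$ such that $(*2)$ with $L=L_n$ and the Bayes rule both choose $\varpi$ for all large $n$, almost surely for the joint law of the field and the chains.*

## 3 Parameter Estimation

### 3.1 The Likelihood

Fix a closed ball $\eta$ with center $\theta$ and radius $\delta>0$. Take $\delta$ so small that $\eta$ misses every $\bar\Theta_m$ not containing $\theta$, and that $\frac12\bar U\sum_j|\beta_j|\le\rho$ throughout $\eta$ for some $\rho<1$. This is possible under (A2).

**Lemma 1** *Under (A2), for all $\varphi\in\eta$ and all finite $V$ and $W$, the function $\gamma^\varphi_VT_W$ is $B$-Lipschitz, where $B=A/(1-\rho)$.*

Define the score on $V$ by $G_V=T_V-\gamma_VT_V$, so that $G_\emptyset=0$. Differentiating (2.1) gives

$$
\nabla\ell_n(\varphi)=G^\varphi_{\Lambda_n}(\tilde x),\qquad
-v^T\nabla^2\ell_n(\varphi)\,v=\gamma^\varphi_{\Lambda_n}\big[(v\cdot G^\varphi_{\Lambda_n})^2\big](\tilde x).
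\tag{3.1}
$$

In particular, $\ell_n$ is concave.

**Lemma 2** *Assume (A1) and (A2).*

*(a) There is $c>0$ such that, for all large $n$, all data, all $\varphi\in\eta$ and all unit vectors $v$,*

$$
2cn^2\le -v^T\nabla^2\ell_n(\varphi)\,v\le B^2n^2 .
$$

*(b) $P_\theta$-a.s., $\ g_n:=\|\nabla\ell_n(\theta)\|=O\big(n\sqrt{\log\log n}\big)$.*

### 3.2 The Monte Carlo Likelihood

The next approximation holds on the whole parameter space, so the Monte Carlo maximizer never has to be located.

**Lemma 3** *There is a nonrandom sequence $L_n$ such that, almost surely, for all large $n$,*

$$
\sup_{\varphi\in\mathbb R^K}\big|\ell_{n,L_n}(\varphi)-\ell_n(\varphi)-\log Z_n(\psi)\big|\le 1/n .
$$

## 4 Remarks on the BIC and the Monte Carlo BIC

Seymour and Ji bound the Hessian using mixing results from Georgii (1988, Chapter 8), uniform convergence of the finite-volume Hessians, and a third assumption (A3), that the limiting covariance matrix is positive definite. They locate the maximum likelihood estimate using the multidimensional ergodic theorem and local inversion of the gradient. Here Lemma 1 and the telescoping sum (5.2) take the place of these ingredients. Their three-step comparison of models is shortened by the global inequality (5.3). Their Ascoli–Arzelà argument becomes a term-by-term comparison of two finite sums.

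The expansion $J_m=Q^{(1)}_m+O(1)$, which is their (5.4), does not by itself force the two rules to agree. One also needs the gaps between candidates to exceed the bounded error. Lemma 2(b) supplies this step.

Parts (a) and (b) of Theorem 1 do not use (2.2). Even without that convention, they show that the model chosen by $(*1)$ eventually has posterior probability within a bounded factor of the largest. By Lemma 3, the same is true of $(*2)$. Like the original result, Theorem 2 asserts only that suitable run lengths exist. The $L_n$ constructed here are far too large for practical use.

## 5 Proofs

We quote two standard results. The first is the law of large numbers for a finite irreducible Markov chain: from any initial law, the state frequencies converge a.s. to the stationary probabilities. The second is the maximal inequality of Hoeffding (1963) and Azuma (1967): a real martingale with $M_0=0$ and increments bounded in absolute value by $B$ satisfies

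$$
P\Big(\max_{t\le N}|M_t|\ge a\Big)\le 2e^{-a^2/(2NB^2)},\qquad a>0 .
\tag{5.1}
$$

**Proof of Lemma 1.** Put $a_j=\bar U|\beta_j|/2$, so that $\sum_ja_j\le\rho$. Let $\nu_0$ and $\nu_1$ be the laws of the value at site $i$ under $\gamma_{\{i\}}(\cdot\mid x)$ and $\gamma_{\{i\}}(\cdot\mid y)$. They are joined by the laws $\nu_t\propto e^{tw}\nu_0$, where

$$
w(s)=\sum_j\beta_{j-i}\,[U_2(s,y_j)-U_2(s,x_j)].
$$

For $E\subset S$, the Cauchy–Schwarz inequality gives $|\frac{d}{dt}\nu_t(E)|=|\mathrm{Cov}_{\nu_t}(1_E,w)|\le\frac12\max|w|$. This bounds the total variation distance, so $\nu_0$ and $\nu_1$ can be coupled to disagree with probability at most $\sum_ja_{j-i}1\{x_j\ne y_j\}$.

Now let $d(x,y)<\infty$. Choose a coupling $(\xi,\zeta)$ of $\gamma_V(\cdot\mid x)$ and $\gamma_V(\cdot\mid y)$ that minimizes $\mathbb E\,d(\xi,\zeta)$. It exists because both laws have finite support. Put $p_j=\Pr(\xi_j\neq\zeta_j)$.

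Fix $i\in V$ and resample $(\xi_i,\zeta_i)$ by the single-site coupling above. By (F2), this gives another coupling of the same two laws, and only $p_i$ can have changed. Minimality therefore forces $p_i\le\sum_ja_{j-i}p_j$. Summing over $i\in V$ and adding the disagreements off $V$, we get

$$
\mathbb E\,d(\xi,\zeta)\le\rho\,\mathbb E\,d(\xi,\zeta)+d(x,y).
$$

By (F1), $\|\gamma_VT_W(x)-\gamma_VT_W(y)\|\le A\,\mathbb E\,d(\xi,\zeta)\le B\,d(x,y)$. ∎

**Proof of Lemma 2.** Fix $\varphi\in\eta$ and distinct sites $i_1,i_2,\dots$. Put $V_t=\{i_1,\dots,i_t\}$ and $f_t=\gamma_{V_{t-1}}T_{V_t}$. By (F2), $G_{V_{t-1}}=T_{V_t}-f_t$ and $G_{V_t}=T_{V_t}-\gamma_{V_t}f_t$. Hence

$$
G_{V_N}=\sum_{t=1}^ND_t,\qquad D_t=f_t-\gamma_{V_t}f_t .
\tag{5.2}
$$

The only site of $V_t$ on which $f_t$ depends is $i_t$, so Lemma 1 gives $\|D_t\|\le B$. Also, $D_t$ depends only on sites off $V_{t-1}$, and has conditional mean zero given the sites off $V_t$. Thus $D_N,D_{N-1},\dots,D_1$, in this order, are martingale differences. This holds both under $P_\varphi$ and under every $\gamma_{V_N}(\cdot\mid x)$.

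(a) Enumerate $\Lambda_n$ in any order, and take expectations under $\gamma_{\Lambda_n}(\cdot\mid\tilde x)$. By (3.1) and the orthogonality of martingale differences,

$$
-v^T\nabla^2\ell_n(\varphi)\,v=\sum_{t=1}^{n^2}\mathbb E(v\cdot D_t)^2\le B^2n^2 .
$$

For the lower bound, let $\Delta=\{j:|j|\le R\}$. Choose a set $I$ of sites more than $R$ apart, with $i+\Delta\subset\Lambda_n$ for every $i\in I$. A sublattice gives $|I|\ge\kappa n^2$ for all large $n$, with $\kappa>0$ fixed. Enumerate $I$ first. No interaction joins two sites of $I$, so $G_V=\sum_{i\in V}G_{\{i\}}$ for $V\subset I$. Therefore $D_t=G_{\{i_t\}}$ for $t\le|I|$.

The function $v\cdot G^\varphi_{\{o\}}$ depends only on $x_\Delta$, and it is not identically zero. Otherwise $v\cdot T_{\{o\}}$ would not depend on $x_o$, giving $\gamma^{\theta+v}_{\{o\}}=\gamma^\theta_{\{o\}}$, contrary to (A1). By continuity and compactness,

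$$
q:=\min_{\varphi\in\eta,\ \|v\|=1}\ \max_{x_\Delta}\,\big(v\cdot G^\varphi_{\{o\}}(x)\big)^2>0 .
$$

Likewise, $\gamma^\varphi_\Delta(\cdot\mid x)$ gives every pattern on $\Delta$ probability at least some $p>0$, uniformly in $x$ and $\varphi\in\eta$. By (F2) and translation, every pattern on $i+\Delta$, $i\in I$, has probability at least $p$ under $\gamma_{\Lambda_n}(\cdot\mid\tilde x)$. So each of the first $|I|$ terms in the sum is at least $pq$. Take $2c=\kappa pq$.

(b) Take $\varphi=\theta$, and enumerate $\mathbb Z^2$ so that $V_{n^2}=\Lambda_n$ for every $n$. For $r\ge2$, apply (5.1) under $P_\theta$ to each coordinate of $D_N,\dots,D_1$, with $N=2^r$ and $a=2B\sqrt{N\log r}$. The resulting bound $2r^{-2}$ is summable. By the Borel–Cantelli lemma, almost surely,

$$
\max_{t\le N}\|G_{V_t}(X)\|\le2\max_{t\le N}\|D_t+\dots+D_N\|=O\big(\sqrt{N\log\log N}\big)
$$

along $N=2^r$. Choosing $N$ with $n^2\le N<2n^2$ gives $\|G_{\Lambda_n}(X)\|=O(n\sqrt{\log\log n})$.

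By (F1) and Lemma 1, $G_{\Lambda_n}$ is $2B$-Lipschitz and depends only on sites within distance $R$ of $\Lambda_n$. The field $X$ and the periodic extension of the data differ at only $O(n)$ of these sites. So (3.1) gives $g_n\le\|G_{\Lambda_n}(X)\|+O(n)$. ∎

**Proof of Lemma 3.** Let $\nu=\gamma^\psi_{\Lambda_n}(\cdot\mid\tilde x)$, and let $\hat\nu_L(z)$ be the frequency of state $z$ in the first $L$ steps of the chain. For fixed $n$ there are finitely many states and finitely many possible data. By the law of large numbers, we can therefore choose $L_n$ so that, whatever the data, with probability at least $1-n^{-2}$,

$$
e^{-1/n}\nu(z)\le\hat\nu_{L_n}(z)\le e^{1/n}\nu(z)\qquad\text{for all }z .
$$

By the Borel–Cantelli lemma, this holds a.s. for all large $n$. Multiply by $e^{(\varphi-\psi)\cdot T_{\Lambda_n}(z)}$ and sum over $z$. The average in (2.3) is then within a factor $e^{\pm1/n}$ of $Z_n(\varphi)/Z_n(\psi)$, for every $\varphi$. Take logarithms. ∎

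**Proof of Theorem 1.** Fix a realization satisfying Lemma 2(b). Take $n$ so large that Lemma 2(a) applies, $g_n\le c\delta n^2/2$, and $1/n\le\delta/2$. For every $u\in\mathbb R^K$,

$$
\ell_n(\theta+u)-\ell_n(\theta)\le\|u\|\,\big(g_n-cn^2\min\{\|u\|,\delta\}\big).
\tag{5.3}
$$

For $\|u\|\le\delta$, this is Taylor's formula with Lemma 2(a). It extends to larger $u$ because the difference quotients of a concave function are nonincreasing along rays.

With $\varepsilon=c\delta^2/2$, (5.3) gives

$$
\ell_n\le\ell_n(\theta)-\varepsilon n^2\quad\text{outside }\eta .
\tag{5.4}
$$

This proves (b), since the subspaces in question miss $\eta$.

Now let $\theta\in\bar\Theta_m$. The right side of (5.3) is negative for $\|u\|>\delta/2$, and it never exceeds $g_n^2/(4cn^2)$. So $\ell_n$ attains its supremum over $\bar\Theta_m$ at a point $\hat\theta_m$ within $\delta/2$ of $\theta$, and

$$
0\le\ell_n(\hat\theta_m)-\ell_n(\theta)\le \frac{g_n^2}{4cn^2}=O(\log\log n).
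$$

This is the second assertion of (a).

The first assertion is immediate if $k_m=0$. Otherwise, the derivative of $\ell_n$ along $\bar\Theta_m$ vanishes at $\hat\theta_m$, so Lemma 2(a) gives

$$
-\tfrac12B^2n^2\|\varphi-\hat\theta_m\|^2\le\ell_n(\varphi)-\ell_n(\hat\theta_m)\le-cn^2\|\varphi-\hat\theta_m\|^2,
\qquad\varphi\in\eta\cap\bar\Theta_m .
$$

On this compact set, the prior density lies between two positive constants. Exponentiate, and integrate the lower bound over the ball of radius $1/n$ about $\hat\theta_m$ in $\bar\Theta_m$. Integrate the upper bound over $\eta\cap\bar\Theta_m$, and use (5.4) outside $\eta$. For constants $c_1,c_2>0$ we obtain

$$
c_1n^{-k_m}\le\int e^{\ell_n-\ell_n(\hat\theta_m)}\,d\pi_m\le c_2n^{-k_m}+e^{-\varepsilon n^2}.
$$

Taking logarithms gives $J_m=Q^{(1)}_m+O(1)$, which completes (a).

Finally, (a), (b) and (2.2) show that for every $m\ne\varpi$,

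$$
J_\varpi-J_m\to\infty\qquad\text{and}\qquad Q^{(1)}_\varpi-Q^{(1)}_m\to\infty .
\tag{5.5}
$$

There are finitely many candidates, so (c) follows. ∎

**Proof of Theorem 2.** Take $L_n$ from Lemma 3. Almost surely, for all large $n$ and every $m$, we have $|Q^{(2)}_m-Q^{(1)}_m-\log Z_n(\psi)|\le1/n$. The term $\log Z_n(\psi)$ does not depend on $m$. By (5.5), $(*2)$ and the Bayes rule therefore both choose $\varpi$ for all large $n$. ∎
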